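# From Adaptive Weights to Reachability: How Controllable Are Graph Controllable Embeddings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph controllable embeddings (Cheng et al., 2025) predict a multi-object system by averaging neighboring features with Boltzmann–Gibbs weights and applying a shared linear operator. The weights were introduced for accuracy and sample efficiency. This paper asks what they do to the set of states that the model can reach when only some objects are actuated. We answer this for the Gaussian potential, on every connected graph and for every invertible shared operator. If an isolated object is controllable, synchrony is the only obstruction: from every initial state, the reachable set eventually has nonempty interior in the subspace of an equitable partition. From rest, color refinement computes this partition. Uniform weights can reach at most four of $N$ dimensions on graphs where adaptive weights reach all $N$. From almost every initial state, one scalar actuator gives a full-dimensional reachable set in the fewest possible steps. Once there are at least three objects, and at least as many objects as feature dimensions, this holds even if an isolated object is uncontrollable. The proofs use Ax's theorem to treat the state-dependent weights as free parameters.

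## 1 Introduction

A learned model of interacting objects is useful for planning only if actions can move it in the required directions. In ropes, soft robots and power grids, most objects carry no actuator. Cheng et al. (2025) compare two embeddings of such systems that share an operator across objects. The form **Hom**, modeled on Li et al. (2020), weights all neighbors equally. The form **Hom+Mean** recomputes the weights from the current features. Both are called controllable embeddings because they support linear control synthesis. Their reachable sets have not, to our knowledge, been compared.

**Linear Networks.** A network whose weights are independent generic parameters is controllable under simple graph conditions (Lin, 1974). Equal weights behave differently. Equitable partitions bound the controllable dimension from above, and the bound need not be attained (Rahmani et al., 2009; Zhang et al., 2014). Some graphs need actuators on about half their nodes even when the spectrum is simple (Aguilar, 2019).

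**Nonlinear Networks and Attention.** Partitions and symmetries also constrain nonlinear networks (Stewart et al., 2003; Whalen et al., 2015). Existing positive results use a controllable linearization (Wang et al., 2011; Aydoğdu et al., 2016), or choose the dynamics generically from a large class (Angulo et al., 2020; Agrachev and Letrouit, 2024). The closest work is Marcotte and Bruna (2026), who prove controllability for two random softmax attention blocks and also use the theorem of Ax (1971). Their controls select and scale blocks that act on all tokens. Kojelis and Lutz (2026) use Schanuel's conjecture to show that fixed graph networks distinguish the same vertices as color refinement.

Three difficulties separate Hom+Mean from these settings. (1) *No free weights:* the state determines every weight through one fixed potential. (2) *No informative linearization:* the linearization at rest is Hom. (3) *No global actuation:* the action may enter a single coordinate of a single object. Our contributions are as follows.

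(1) **Exact characterization:** with adaptive weights, the equitable partition bound is attained on every connected graph, and every initial state is covered. (2) **Minimal actuation:** we find the reachable dimension from almost every state, which can exceed what any prescribed sequence of weights allows. (3) **Exact steering:** under a nonsingularity condition, any two nearby synchronized states near rest can be joined by small actions.

## 2 Preliminaries

**Notation and Setup.** The objects form a connected simple undirected graph on $[N]$, with $N\ge2$ and edge set $E$. The neighborhood $\mathcal E(i)$ includes $i$. A nonempty set $L\subseteq[N]$ of *leaders* is actuated. Object $i$ has a feature $x^i_t\in\mathbb R^d$, and the Hom+Mean rollout with Gaussian potential is

$$
x^i_{t+1}=C\sum_{j\in\mathcal E(i)}\alpha^{i,j}_t x^j_t+\mathbf 1_{\{i\in L\}}Bu^i_t,
\qquad
\alpha^{i,j}_t=\frac{e^{-\|x^i_t-x^j_t\|^2/2\sigma^2}}{\sum_{k\in\mathcal E(i)}e^{-\|x^i_t-x^k_t\|^2/2\sigma^2}}. \tag{1}
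$$

This is the model of Cheng et al. with each action entering only its own object, through a common matrix $B$. Throughout, $\sigma>0$, $C$ is invertible and $B\neq0$. Hom replaces $\alpha^{i,j}_t$ by $1/|\mathcal E(i)|$.

Let $\mathcal K=\operatorname{im}[B,CB,\dots,C^{d-1}B]$ and $r=\dim\mathcal K$. The *Kalman condition* $r=d$ says that an isolated actuated object is controllable.

**Definition 1 (Equitable Partition).** A partition $\pi$ of $[N]$ is *equitable* if every leader forms its own cell and, for all cells $b,c$, the fraction $|\mathcal E(j)\cap c|/|\mathcal E(j)|$ is the same for all $j\in b$. Its *synchrony subspace* $S_\pi$ consists of the states that are constant on each cell.

The space $S_\pi$ has dimension $d|\pi|$ and is invariant under both (1) and Hom. The coarsest equitable partition $\pi_*$ is computed by color refinement: give each leader its own cell, put the other objects in one cell, and split cells by the fractions above until nothing changes.

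**Problem Formulation.** Let $\Phi_T(x_0,u)$ be the state of (1) at time $T$. The reachable set is the image of $\Phi_T(x_0,\cdot)$, and its dimension is

$$
\rho_T(x_0)=\max_u\ \operatorname{rank}\partial_u\Phi_T(x_0,u).
$$

By analyticity, the maximum is attained at almost every $u$, so bounding the actions does not change it. The goal is to compute $\rho_T(x_0)$.

## 3 Reachability of Graph Controllable Embeddings

We first treat arbitrary initial states, then remove the Kalman condition, and then turn to exact steering. The proofs are in Appendix C.

### 3.1 Foundation: Synchrony and Color Refinement

> **Theorem 1 (Synchrony Is the Only Obstruction).** Suppose $r=d$.
>
> (a) For every $x_0$ there is an equitable partition $\pi=\pi(x_0)$ such that, for all large $T$, the reachable set lies in $S_\pi$ and $\rho_T(x_0)=d|\pi|$.
>
> (b) We have $\pi(0)=\pi_*$. For each equitable $\pi$, we have $\pi(x_0)=\pi$ for almost every $x_0\in S_\pi$. In both cases, (a) holds for all $T\ge d|\pi(x_0)|$.

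Thus the reachable set has nonempty interior in $S_\pi$. If the action sequence is random and has a density, then $x_T$ has a density on $S_\pi$. When $r<d$ and $x_0\in\mathcal K^N$, the theorem applies with $\mathcal K$ in place of $\mathbb R^d$. In particular, $\rho_T(0)=r|\pi_*|$ for all $T\ge r|\pi_*|$.

The idea of the proof is that the exponents in (1) may satisfy rational linear relations, and by Ax's theorem these account for all algebraic relations between weights and actions. Within those relations, the weights may be varied freely. Working outward from the leaders, we show that this freedom includes switching off all edges that leave a cell. A network with such switches is easy to control.

### 3.2 Efficient Actuation: Beyond the Kalman Condition

If the weights are prescribed in advance, even as a time-varying sequence, actions move the state only along $\mathcal K^N$. Adaptive weights have no such restriction.

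> **Theorem 2 (Reachable Dimension from Almost Every State).** Suppose $N\ge3$, and put
> $$D=N\min\{d,\ r+N-1\}.$$
> For almost every $x_0$ and every $T$, we have $\min\{T,D\}\le\rho_T(x_0)\le D$. With one leader and a scalar action, $\rho_T(x_0)=\min\{T,D\}$.

Full dimension is therefore reached exactly when $d-r\le N-1$. For $N\ge\max\{3,d\}$ this holds for every invertible $C$ and every $B\neq0$. The answer does not depend on the graph or on where the leaders are placed.

### 3.3 Exact Steering: Local Controllability at Rest

> **Theorem 3 (Local Controllability).** Suppose $r=d$, and put $n=d|\pi_*|$. Suppose that uniform averaging is injective on $S_{\pi_*}$. For every $\varepsilon>0$ there is a neighborhood of $0$ in $S_{\pi_*}$ such that each of its points can be steered to any other in $n(n+1)$ steps, with $\|u\|_\infty<\varepsilon$.

The injectivity hypothesis holds whenever $-1$ is not an eigenvalue of the adjacency matrix. The linearization may be uncontrollable.

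### 3.4 Comparison of the Two Embeddings

| Property | Hom | Hom+Mean |
|---|---|---|
| Dimension from rest | at most $r\lvert\pi_*\rvert$, possibly far less | exactly $r\lvert\pi_*\rvert$ |
| Dimension from almost every state | same as from rest | $N\min\{d,r+N-1\}$ |
| Kalman condition needed for full dimension | yes | no |
| Leaders needed on a complete graph ($r=d$) | at least $N-1$ | one, from almost every state |

*Table 1: Reachability over long horizons, for $N\ge3$.*

The Hom column follows because its reachable set is a translate of a subspace of $S_{\pi_*}\cap\mathcal K^N$.

## 4 Examples

(1) *How large can the gap from rest be?* The Hom dimension can stay bounded while the Hom+Mean dimension is full.

**Proposition 1.** Suppose $r=d$. For every $n\ge6$ there is a graph with $N=21n+61$ objects and one leader on which Hom reaches at most $4d$ dimensions, while $\rho_{Nd}(0)=Nd$.

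(2) *Can Hom+Mean be locally controllable when its linearization is not?* Yes. Glue a triangle and a 9-cycle at the leader, and let $r=d$. There are six cells: the leader, the rest of the triangle, and the pairs at distances $1,\dots,4$ along the 9-cycle. Call their features $g,y_0,y_1,\dots,y_4$.

Hom multiplies $y_1+y_2-y_4-y_0$ by $\frac23C$ at each step, whatever the action. A state with zero neighborhood averages has $y_0=y_1=-g/2$, and then the leader's equation forces $g=0$ and the whole state vanishes. Theorem 3 therefore gives local controllability in all $6d$ dimensions.

(3) *Can an action move coordinates that it never enters?* Yes. Take a complete graph with $N\ge\max\{3,d\}$ and one leader, let $C=I$, and let $B$ be the first coordinate vector. Hom reaches two dimensions, and any prescribed weights reach at most $N$. From almost every state, Hom+Mean reaches $Nd$ dimensions in $Nd$ steps.

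## 5 Conclusion

Gaussian Boltzmann–Gibbs weights turn the equitable partition bound into an equality. From almost every state, they also let one scalar action reach directions that no prescribed weights can.

The results concern the learned model, and they are qualitative. They give neither global controllability nor energy bounds, and at rest the directions that Hom misses are of at least third order in the action. Theorem 1(a) gives no explicit horizon outside the cases in (b). We do not know whether Theorem 3 needs its injectivity hypothesis, and we have not treated the Laplace and von Mises–Fisher potentials.

## Appendix A. Navigation for Reading

Appendix B transfers questions about (1) to linear systems with prescribed weights. Appendix C proves the main results. Appendix D contains two auxiliary lemmas, whose proofs do not use Appendix C.

We rescale states and actions so that $2\sigma^2=1$, and write (1) as $x_{t+1}=F(x_t)+\mathbf Bu_t$. The standard basis vectors of $\mathbb R^N$ are $e_i$, and $\mathbf 1_a$ is the indicator of a set $a$.

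## Appendix B. Theoretical Foundation: From Adaptive to Prescribed Weights

For states $x,y$, define $q(x,y)\in\mathbb R^E$ by

$$q(x,y)^{ij}=\langle x^i-x^j,\ y^i-y^j\rangle,\qquad q(x)=q(x,x).$$

Applied to sequences of states, $q$ gives *arrays* in $\mathbb R^{E\times\mathbb N}$. Products, exponentials and limits of arrays are entrywise. For $\nu\in\mathbb R^E$, the array $\nu[t]$ equals $\nu$ at time $t$ and vanishes at other times.

For $w\in[0,\infty)^E$, put $w^{ii}=1$, put $w^{ij}=0$ for distinct nonadjacent $i,j$, and let

$$P(w)_{ij}=\frac{w^{ij}}{\sum_k w^{ik}},\qquad A(w)=P(w)\otimes C.$$

Given an array $w\ge0$, a *$w$-trajectory* is a solution of $x_{t+1}=A(w_t)x_t+\mathbf Bu_t$ for some actions. It solves (1) if $w=e^{-q(x)}$. For a $w$-trajectory $x$ and a variation $v$ of the actions, define $J_T(x,w)v=\dot x_T$, where $\dot x_0=0$ and

$$
\dot x_{t+1}=A(w_t)\dot x_t+\mathbf Bv_t+\frac{d}{ds}\Big|_{s=0}A\big(w_te^{-2s\,q(x_t,\dot x_t)}\big)x_t. \tag{2}
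$$

When $w=e^{-q(x)}$, the chain rule gives $J_T=\partial_u\Phi_T$.

Fix an affine space $X$ of initial states. A *relation* is a finitely supported rational array $\kappa$ such that $\kappa\cdot q(x)$ takes the same value on all solutions of (1) that start in $X$. Let $\Lambda$ be the affine space of arrays that take these values on all relations. Its direction $\Lambda_0$ consists of the arrays orthogonal to all relations. Put $\mathcal W_+=e^{-\Lambda}$, and let $\mathcal W$ be its closure in $[0,\infty)^{E\times\mathbb N}$.

We use three elementary facts.

- **(F1)** The space $\Lambda_0$ is closed under limits. For $\mu\in\Lambda_0$, multiplication by $e^{-\mu}$ preserves $\mathcal W_+$ and $\mathcal W$. If also $\mu\ge0$, setting the weights to zero on the support of $\mu$ preserves $\mathcal W$.
- **(F2)** Suppose that for every $t\ge t_0$, the space $\Lambda_0$ contains an array $\sum_{t'\ge t}\gamma_{t'}\nu[t']$ with $\gamma_t\ne0$. Then $\nu[t]\in\Lambda_0$ for all $t\ge t_0$. Otherwise some relation has a last time $t\ge t_0$ with $\kappa_t\cdot\nu\neq0$, and it is not orthogonal to the array that starts at $t$.
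- **(F3)** Take finitely many analytic functions of finitely many positive weights, none identically zero on $\mathcal W_+$. They are simultaneously nonzero on a dense subset of $\mathcal W_+$. To see this, restrict them to finite-dimensional affine subspaces of $\Lambda$.

The main outside result that we need is the following.

**Ax's Theorem** (Ax, 1971, Corollary 1). Let $f_1,\dots,f_k$ be analytic functions on $\mathbb R^M$ that are linearly independent over $\mathbb Q$ modulo constants. The transcendence degree of $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ over $\mathbb C$ is at least $k$ plus the maximal rank of the Jacobian of $(f_1,\dots,f_k)$.

**Lemma 1 (Transfer).** Let $w\in\mathcal W$. Let $x$ be a $w$-trajectory that starts in $X$, and let $y$ be one that starts at $0$. Then:

(a) $q(x)\in\Lambda$, and both $q(x,y)$ and $q(y)$ lie in $\Lambda_0$.

(b) $\operatorname{rank}J_T(x,w)\le\max_{x_0\in X}\rho_T(x_0)$.

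*Proof.* Fix a horizon, and let $p\in\mathbb R^M$ list affine coordinates of $x_0\in X$ together with the actions. Along (1), the entries of $q(x)$ up to this horizon are analytic functions of $p$. Choose among them a maximal family $Q_1,\dots,Q_k$ that is linearly independent over $\mathbb Q$ modulo constants.

For a suitable positive integer $h$, every weight along (1) is a constant times a Laurent monomial in the functions $g_i=e^{-Q_i/h}$. These formulas come from relations. Hence the entries of any $w\in\mathcal W_+$ obey the same formulas, with some positive numbers in place of the $g_i$.

States are rational functions of $p$ and the weights, so $Q_i\in\mathbb C(p,g)$. Choose reals $\beta_1,\dots,\beta_M$ such that $Q_1,\dots,Q_k,\beta_1p_1,\dots,\beta_Mp_M$ remain independent over $\mathbb Q$ modulo constants. Each choice excludes only countably many values.

Apply Ax's theorem to the functions $-Q_i/h$ and $\beta_jp_j$, whose Jacobian has rank $M$. It gives transcendence degree at least $k+2M$ for a field generated by the $k+2M$ functions $p_j,g_i,e^{\beta_jp_j}$. So $p$ and $g$ are algebraically independent.

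It follows that a polynomial identity between $p$ and the weights that holds along (1) also holds for all $p$ and all $w\in\mathcal W_+$. By continuity it holds on $\mathcal W$. We may allow the row sums $\sum_kw_t^{ik}\ge1$ as denominators.

Apply this to the identities $\kappa\cdot q(x)=\text{const}$ and to the minors of $J_T$. This gives $q(x)\in\Lambda$ and (b). Finally, $q(x+sy)\in\Lambda$ for all real $s$, and the coefficients of $s$ and $s^2$ give the rest of (a). ∎

## Appendix C. Theoretical Analysis

### C.1 Proof of Theorem 1

Take $X=\{x_0\}$. Every threshold for "large $t$" below is independent of the weights and actions. For $a\subseteq[N]$, let $\delta_a\in\mathbb R^E$ be the indicator of the *cut* of $a$, meaning the edges with exactly one endpoint in $a$. Then $q(\mathbf 1_a\otimes z)=\|z\|^2\delta_a$.

The *response* to a state $\eta$ at time $t$ is the sequence $y$ that vanishes before $t$, equals $\eta$ at $t$, and then follows $y_{t'+1}=A(w_{t'})y_{t'}$. Call $\eta$ an *impulse at $t$* if $q(y)\in\Lambda_0$ for every $w\in\mathcal W$. Call a nonempty set $a$ a *source* if, for every large $t$, some $\mathbf 1_a\otimes z$ with $z\neq0$ is an impulse at $t$. By Lemma 1(a), each leader is a source, with $z\in\operatorname{im}B$.

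**Step 1: The cut of a source can be scaled.** We claim that a source $a$ has $\delta_a[t]\in\Lambda_0$ for all large $t$.

Let $y$ be the response to the impulse $\mathbf 1_a\otimes z$ at $t$, under any $w\in\mathcal W$. By (F1), we may set $w$ to zero on the support of $q(y)$. This switches off the cut at time $t$, so the new response equals $\mathbf 1_a\otimes Cz$ at time $t+1$.

Repeat with the new response. The weights decrease to a limit in $\mathcal W$ that vanishes on the cut at all times from $t$ on. For this limit,

$$q(y)=\sum_{t'\ge t}\|C^{t'-t}z\|^2\,\delta_a[t'],$$

and (F2) proves the claim. Thus, at any single large time, we may multiply the weights on the cut of a source by any $s>0$ and remain in $\mathcal W_+$.

**Step 2: Sources produce new impulses.** For $w\in\mathcal W_+$, define

$$
\theta^a_t(i)=\frac{\text{weight at time }t\text{ from }i\text{ across the cut of }a}{\text{weight at time }t\text{ from }i\text{ to its own side, including }w^{ii}=1}.
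$$

Group the endpoints of cut edges by equality of $\theta^a_t(i)$ as functions on $\mathcal W_+$. Call the groups *$(a,t)$-classes*.

Let $a$ be a source with impulse $\mathbf 1_a\otimes z$ at a large time $t$, and let $b$ be an $(a,t)$-class disjoint from $a$. We claim that $\mathbf 1_b\otimes Cz$ is an impulse at $t+1$.

By (F3) and continuity, it suffices to consider $w\in\mathcal W_+$ at which distinct classes have distinct values. Write $\theta_i=\theta^a_t(i)$, and let $\theta>0$ be the value on $b$. Scale the cut of $a$ at time $t$ by $s$. The response at time $t+1$ becomes $\xi(s)\otimes Cz$, where

$$
\xi^i(s)=\frac1{1+s\theta_i}\quad(i\in a),\qquad \xi^i(s)=\frac{s\theta_i}{1+s\theta_i}\quad(i\notin a).
$$

Subtracting $\|z\|^2\delta_a[t]$ shows that the response $y$ to $\xi(s)\otimes Cz$ at time $t+1$ has $q(y)\in\Lambda_0$. The weights after time $t$ do not depend on $s$. So for each relation $\kappa$, the number $\kappa\cdot q(y)$ is a fixed quadratic form evaluated at $\xi(s)$.

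This number vanishes for all $s>0$, and hence vanishes as a rational function of $s$. As $s\to-1/\theta$, we have $(1+s\theta)\xi(s)\to-\mathbf 1_b$. The quadratic form therefore vanishes at $\mathbf 1_b$, which proves the claim.

**Step 3: A partition into sources.** If $N=2$, let $\pi$ consist of the two singletons. Both have the cut of a leader, so both cuts can be scaled, and the conclusions of Steps 4 and 6 are trivial. Assume $N\ge3$ in those steps and in this one.

We grow a family of disjoint sources, starting from the leaders. Each added set $b$ will have an earlier member $a$ as its *parent*, and will be an $(a,t)$-class for all large $t$. In particular, every vertex of $b$ has a neighbor in its parent.

Suppose the family does not cover $[N]$. By connectivity, some member $a$ has a nonempty set $U$ of uncovered neighbors. We first show that $U$ is a union of $(a,t)$-classes for large $t$. Let $j\in U$, and let $i\notin U$ be an endpoint of a cut edge of $a$. There are three cases.

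- *The vertex $i$ lies in a member $a'\ne a$.* Scale the cut of $a'$ by $s\to0$. Then $\theta^a_t(i)\to0$, while $\theta^a_t(j)$ does not decrease.
- *The vertex $i$ lies in $a$, and $a$ has a parent.* Scale the cut of the parent by $s\to\infty$. Then $\theta^a_t(i)\to\infty$, while $\theta^a_t(j)$ does not increase.
- *The set $a=\{i\}$ is a leader.* Then $\theta^a_t(i)\ge w^{ij}_t\ge\theta^a_t(j)$. Equality would make the edge $ij$ a connected component, contrary to $N\ge3$.

Next let $b\subseteq U$ be an $(a,t)$-class. By Step 2, some $\mu\in\Lambda_0$ has $\mu_{t+1}=\delta_b$. Multiply the weights by $e^{-s\mu}$ and let $s\to\infty$. Then $\theta^a_{t+1}$ tends to zero on $b$ and does not decrease on $U\setminus b$. Hence $b$ is a union of $(a,t+1)$-classes.

The partition of $U$ into classes therefore refines with time, and so it stabilizes. By Step 2, its final members are sources. Add them to the family with parent $a$. After finitely many rounds we obtain a partition $\pi$ of $[N]$ into sources.

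**Step 4: The weights respect the partition.** Let the cell $b$ have parent $a$, and write $w_t(j,c)=\sum_{k\in c}w_t^{jk}$. For a cell $c\ne a,b$, scaling the cut of $c$ by $s$ gives

$$
\frac1{\theta^a_t(j)}=\frac{w_t(j,[N]\setminus a)+(s-1)\,w_t(j,c)}{w_t(j,a)},\qquad j\in b.
$$

This is independent of $j\in b$ for every $s$. So $w_t(j,c)/w_t(j,a)$ is independent of $j$. The same holds trivially for $c=a$, and by subtraction for $c=b$.

Thus $\sum_{k\in c}P(w_t)_{jk}$ depends only on $c$ and the cell of $j$. For all large $t$ and all $w\in\mathcal W$, the map $A(w_t)$ preserves $S_\pi$, and $P(w_t)$ induces a stochastic matrix on the cells.

**Step 5: Steering with prescribed weights.** Join two cells when an edge runs between them, and apply Lemma 2 to this connected graph. Let $\tau$ be the length of the resulting word.

Start from any $w\in\mathcal W_+$. At each time in a late window of length $\tau$, switch off the cuts of all cells other than the two named by the word. At a blank, switch off all cuts. By Step 1 and (F1), the new weights lie in $\mathcal W$. With them, any state of $S_\pi$ can be steered to any other during the window. Disjoint windows can be treated independently.

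**Step 6: The states synchronize.** Fix a large $t$. The linear map from the actions in $[t-\tau,t)$ to their contribution to the state at time $t$ takes values in $S_\pi$. By Step 5, it is onto for some $w\in\mathcal W$. By continuity and (F3), it is onto for a dense set of $w\in\mathcal W_+$.

Fix such a $w$, and let $x$ be any $w$-trajectory from $x_0$. We show that $x_t$ is constant on each cell, in the order in which the cells were created. Leaders are singletons. Suppose $x_t$ has the constant value $x^a$ on the parent $a$ of $b$.

For any $z\in\mathbb R^d$, choose a $w$-trajectory $y$ from $0$ with $y_t=\mathbf 1_a\otimes z$. By Lemma 1(a), the weights $we^{-q(x,y)}$ lie in $\mathcal W_+$. Passing to them multiplies $\theta^a_t(j)$ by $\exp\langle z,x^j_t-x^a\rangle$ for $j\in b$. Since $b$ is a class, this factor is independent of $j$. As $z$ is arbitrary, $x_t$ is constant on $b$.

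By continuity, $x_t\in S_\pi$ for every $w\in\mathcal W$ and every $w$-trajectory from $x_0$. This includes the solutions of (1).

The weights of such a solution equal $1$ inside cells, and take a common positive value $w^{bc}$ between cells $b$ and $c$. By Step 4, the ratio $w^{bc}|\mathcal E(j)\cap c|/|\mathcal E(j)\cap b|$ is independent of $j\in b$. Hence $\pi$ is equitable.

**Step 7: The rank.** For large $T$, apply Step 5 to the last two windows of length $\tau$ before $T$. In the first window, steer a $w$-trajectory from $x_0$ to $0$, which is possible by Step 6. In the second, use zero actions.

The last term of (2) then vanishes in the second window. The columns of $J_T(x,w)$ for that window therefore span $S_\pi$. Lemma 1(b) gives $\rho_T(x_0)\ge d|\pi|$, and Step 6 gives the reverse inequality. This proves (a).

**Step 8: Identifying the partition.** If $x_0\in S_{\pi'}$ with $\pi'$ equitable, then invariance and (a) give $S_{\pi(x_0)}\subseteq S_{\pi'}$. For $x_0=0$ and $\pi'=\pi_*$, this forces $\pi(0)=\pi_*$.

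For almost every $x_0\in S_{\pi'}$, Lemma 3(a) says that every iterate $F^t(x_0)$ takes distinct values on distinct cells of $\pi'$. These iterates eventually lie in $S_{\pi(x_0)}$, so $\pi(x_0)=\pi'$. The stated horizons follow from Lemma 3(b). ∎

### C.2 Proof of Theorem 2

By induction, $x^i_T\in C^T\operatorname{aff}\{x_0^1,\dots,x_0^N\}+\mathcal K$. Hence $\rho_T(x_0)\le D$.

Now let $X$ be the whole state space. By Lemmas 1(b) and 3(b), it suffices to find $T$, some $w\in\mathcal W$ and a $w$-trajectory $x$ with $\operatorname{rank}J_T(x,w)\ge D$. The statement for a scalar action then follows from $\rho_T\le T$.

**Step 1: All late weights are free.** The zero trajectory shows that $\Lambda=\Lambda_0$. By polarization, $q(x,y)\in\Lambda$ for any two $w$-trajectories with $w\in\mathcal W$. By Lemma 3(a), $\Lambda$ contains a strictly positive array $\lambda^+$, so $0\in\mathcal W$.

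Call a vertex *open from time $t_0$* if $\mathbf 1_f[t]\in\Lambda$ for all edges $f$ at that vertex and all $t\ge t_0$. Fix $0\neq z\in\operatorname{im}B$.

Let $\ell$ be a leader with neighbor $j$, let $t\ge1$, and take $w=0$. Put $x_{t'}=e_j\otimes C^{t'-t}z$ for all $t'$, and let $y$ be the response to $e_\ell\otimes z$ at time $t$. Then $q(x,y)$ is supported on the edge $\ell j$ and is first nonzero at time $t$. By (F2), $\ell$ is open from time $1$.

Suppose $i$ is open from time $t_0$. Let $ij$ and $jk$ be distinct edges, and let $t\ge t_0$. The array $w=\mathbf 1_{ij}[t]$ lies in $\mathcal W$: set this entry of $\lambda^+$ to zero and apply (F1) to the all-ones weights.

The sequence $x_{t'}=e_k\otimes C^{t'}z$ is a trajectory for both $w$ and $0$. Let $y$ and $y'$ be the unforced trajectories from $e_i\otimes z$ for $w$ and $0$. Their difference vanishes up to time $t$, and afterward equals $\frac12(e_j-e_i)\otimes C^{t'}z$.

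So $q(x,y-y')\in\Lambda$ is supported on $jk$ and possibly $ik$, at times after $t$. Subtract the part on $ik$, which lies in $\Lambda$. By (F2), $j$ is open from time $t_0+1$.

Every vertex is therefore open from time $N$. Using $\lambda^+$ once more, we see that $\mathcal W$ contains every array $w\ge0$ that vanishes before time $N$.

**Step 2: Loops generate all averaging directions.** Consider a finite sequence of weights with each $P(w_t)$ invertible. Let $\Pi$ be the product of these matrices, with later times on the left. Let $\Pi'[\mu]$ be its derivative at $s=0$ under $w\mapsto we^{-s\mu}$.

A *loop* is such a sequence together with a $w$-trajectory $y$ that starts and ends at $0$. Its *matrix* is $\Pi^{-1}\Pi'[q(y)]$. Let $\mathfrak h$ be the span of all loop matrices. We claim that

$$\mathfrak h=\mathfrak g:=\{M\in\mathbb R^{N\times N}:M\mathbf 1=0\}.$$

Lie algebras of this kind also arise when the weights themselves are the controls (Chen et al., 2017).

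We have $\mathfrak h\subseteq\mathfrak g$ because $\Pi\mathbf 1=\mathbf 1$ for all weights. Prepending a step with $y=0$ conjugates the matrix of a loop. So $\mathfrak h$ is invariant under $M\mapsto P^{-1}MP$ for every invertible $P=P(w)$.

For an edge $f=ij$, put $\Delta_f=(e_i-e_j)(e_i-e_j)^\top$. Weight $\omega$ on $f$ alone gives $P=I-\frac{\omega}{1+\omega}\Delta_f$. Differentiating the conjugation at $\omega=0$ gives $[\Delta_f,\mathfrak h]\subseteq\mathfrak h$.

Let $f$ be an edge at a leader $\ell$. Use an action to create $e_\ell\otimes z$, give $f$ weight $\frac12$ for one step, and return to $0$ by Lemma 2 applied to this single edge with weight $\frac12$. All the averaging matrices commute. Each step in which $f$ has weight $\frac12$ contributes $\frac23q(y_t)^f\Delta_f$ to the matrix of this loop, and at least one coefficient is positive. Hence $\Delta_f\in\mathfrak h$.

Let $H_U$ be the space of zero-sum vectors supported in $U$, and put $H=H_{[N]}$. Identify $\mathfrak{gl}(H_U)$ with the span of $gh^\top$ for $g,h\in H_U$. We show by induction on connected sets $U$ that the Lie algebra generated by all the $\Delta_f$ contains $\mathfrak{gl}(H_U)$. This is clear when $U$ is an edge.

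Let $ij$ be an edge with $i\in U$ and $j\notin U$. Put $v=(e_i-e_j)/\sqrt2$ and $R=vv^\top$. The maps $M\mapsto RM(I-R)$ and $M\mapsto(I-R)MR$ are spectral projections of $M\mapsto[R,M]$, so they preserve the Lie algebra. Since $v$ is neither in $H_U$ nor orthogonal to it, applying them to $\mathfrak{gl}(H_U)$ gives $vh^\top$ and $hv^\top$ for all $h\in H_{U\cup\{j\}}\cap v^\perp$. Together with $R$ and the brackets

$$[gv^\top,vh^\top]=gh^\top-\langle g,h\rangle R,$$

these span $\mathfrak{gl}(H_{U\cup\{j\}})$.

It follows that $\mathfrak h\cap\mathfrak{gl}(H)$ is an ideal of $\mathfrak{gl}(H)$. Every proper ideal consists of scalars or of traceless matrices. For $N\ge3$, the element $\Delta_f\in\mathfrak h$ is neither. So $\mathfrak{gl}(H)\subseteq\mathfrak h$.

Finally, put weight $\frac14$ on two adjacent edges. The resulting $P$ is invertible by diagonal dominance, and one of its columns sums to $\frac{16}{15}$. So some $g\in H$ has $P^{-1}g\notin H$, while $P^\top H=H$. Conjugation puts $(P^{-1}g)h^\top$ in $\mathfrak h$ for every $h\in H$. Hence $\mathfrak h=\mathfrak g$.

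**Step 3: Assembling the Jacobian.** Use zero weights before time $N$, and then run $N(N-1)$ loops in succession. Let $M_k$ be the matrix of loop $k$, and let $\Gamma_k$ be the product of the averaging matrices that precede it. By Step 2, we can choose the loops one after another so that the matrices $\widetilde M_k=\Gamma_k^{-1}M_k\Gamma_k$ form a basis of $\mathfrak g$.

Finish with the word of Lemma 2 for the whole graph, using weight $\frac12$. Let $T$ be the total length and $\Pi$ the total product, which is invertible. Let $y_k$ and $v_k$ be the states and actions of loop $k$, extended by zero to all other times. Then $\Pi'[q(y_k)]=\Pi\widetilde M_k$.

For any $w$-trajectory $x$, recursion (2) gives

$$J_T(\epsilon x,w)=J^{(0)}+\epsilon^2J^{(1)}+O(\epsilon^4).$$

Here $J^{(0)}$ is the map from actions to states with the weights prescribed. Its image is $\mathcal K^N$, and $J^{(0)}v_k=0$. Denote reduction modulo $\mathcal K$ by a bar. Actions do not affect $\bar x_t$, so (2) also gives

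$$\overline{J^{(1)}v_k}=2\big(\Pi'[q(x,y_k)]\otimes\bar C^{\,T}\big)\bar x_0 .$$

Choose $x_0$ so that the differences $\bar x^i_0-\bar x^j_0$ span a space $Z$ of dimension $\min\{d-r,N-1\}$. Let $x^\circ$ be the unforced $w$-trajectory from $x_0$, and take $x=x^\circ+s\sum_ky_k$. The loops occupy disjoint times, so as $s\to\infty$,

$$\frac1{2s}\,\overline{J^{(1)}v_k}\longrightarrow\big(\Pi\widetilde M_k\otimes\bar C^{\,T}\big)\bar x_0 .$$

These limits span $(\Pi\otimes\bar C^{\,T})Z^N$, which has dimension $D-Nr$. Fix a large $s$. Then $\mathcal K^N$ and the vectors $J^{(1)}v_k$ together span at least $D$ dimensions.

Each of these vectors is a limit of vectors in the image of $J_T(\epsilon x,w)$ as $\epsilon\to0$, because $\epsilon^{-2}J_T(\epsilon x,w)v_k\to J^{(1)}v_k$. Hence the rank is at least $D$ for small $\epsilon\neq0$. ∎

### C.3 Proof of Theorem 3

The proof uses oddness, as Brunovský (1976) did in continuous time, together with the return method (Coron, 2007). We look for actions that lead from rest back to rest and at which the endpoint map is a submersion.

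All sets below are definable from polynomials and the exponential function, a structure that is o-minimal (Wilkie, 1996). We use three standard properties of dimension there (van den Dries, 1998). Projections do not increase it. The dimension of a set is at most that of a projection plus the largest dimension of a fiber. A set of less than full dimension has empty interior.

**Step 1: Singular actions have large codimension.** Work in $S=S_{\pi_*}$. Theorem 1 gives $\rho_n(0)=n$, and $DF(0)$ is invertible on $S$ by hypothesis. So there is a ball $O\subseteq S$ around $0$ on which $\rho_n=n$ and $DF$ is invertible on $S$.

Put $T=n(n+1)$, and write the space of action sequences as $\mathbb R^M$. Decrease $\varepsilon$ so that trajectories from $0$ with $\|u\|_\infty<\varepsilon$ stay in $O$ up to time $T$. Let $\Sigma$ be the set of such $u$ at which $\partial_u\Phi_T(0,u)$ is not onto $S$.

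Split $u$ into $n+1$ blocks of $n$ steps. If the endpoint map of one block has rank $n$ in its own actions, the later steps preserve this rank. So for $u\in\Sigma$, each block lies in a proper analytic subset determined by the earlier blocks. Hence $\dim\Sigma\le M-(n+1)$.

**Step 2: A regular return.** Consider pairs $(Y,v)$ with $Y\in\mathbb R^{M\times(n+1)}$, $v$ in the unit sphere $\mathbb S^n$, and $Yv\in\Sigma$. They form a set of dimension at most

$$n+M(n+1)-(n+1)<M(n+1).$$

So there is a matrix $Y$ such that $Y\mathbb S^n$ misses $\Sigma$ and lies in $\{\|u\|_\infty<\varepsilon\}$.

System (1) is odd in $(x,u)$. Therefore $v\mapsto\Phi_T(0,Yv)$ is a continuous odd map from $\mathbb S^n$ to $S\cong\mathbb R^n$. By the Borsuk–Ulam theorem, it has a zero.

At the corresponding $u^*=Yv$, we have $\Phi_T(0,u^*)=0$ and $\partial_u\Phi_T$ is onto $S$. The implicit function theorem now solves $\Phi_T(x,u)=x'$, with $u$ near $u^*$, for all $x,x'\in S$ near $0$. ∎

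### C.4 Proof of Proposition 1

**Step 1: Construction.** Join the leader to every vertex of a cycle of *hubs* $v_0,\dots,v_{n-1}$. Mark $v_0$, $v_1$ and $v_3$. The $k$-th power of a cycle joins vertices at cyclic distance at most $k$. Add four vertex sets:

- $W_1$ is a cycle, divided into $n-3$ consecutive blocks of length $4$.
- $W_2$ is the 11th power of a cycle, divided into $n-3$ consecutive blocks of length $16$.
- $W_3$ consists of six disjoint copies of $K_{10}$.
- $W_4$ is the third power of a cycle, divided into three consecutive blocks of length $20$. It is joined to $W_3$ by a perfect matching.

Join each unmarked hub to all vertices of its own block of $W_1$ and its own block of $W_2$. Join each marked hub to the 20 partners in $W_3$ of its own block of $W_4$. The graph has $21n+61$ vertices.

**Step 2: Uniform weights.** Consider vectors with constant values $g,h,y_1,\dots,y_4$ on the leader, the hubs and $W_1,\dots,W_4$, subject to

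$$5y_3=y_1+4y_2,\qquad 5y_4=6y_2-y_1.$$

Uniform averaging gives every hub the value $(g+3h+20y_3)/24$, and gives

$$
y_1'=\frac{h+3y_1}4,\quad y_2'=\frac{h+23y_2}{24},\quad y_3'=\frac{h+10y_3+y_4}{12},\quad y_4'=\frac{y_3+7y_4}8 .
$$

Both constraints are preserved, since

$$
5y_3'=y_1'+4y_2'=\frac{5h+9y_1+46y_2}{12},\qquad 5y_4'=6y_2'-y_1'=\frac{23y_2-3y_1}4 .
$$

This four-dimensional invariant space contains the indicator of the leader. So Hom reaches at most $4d$ dimensions.

**Step 3: Color refinement.** Call a set *identified* if it is a union of cells of $\pi_*$. The set of hubs is identified by adjacency to the leader. The sets $W_1,\dots,W_4$ are identified by their fractions of hub neighbors, which are $\frac14,\frac1{24},\frac1{12},0$. Neighborhood sizes are constant on each of these five sets, so within them we may compare counts instead of fractions. The marked hubs are identified by adjacency to $W_3$.

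In an identified $k$-th power of a cycle, $2k$ consecutive singleton cells force all vertices to be singletons. Indeed, if positions $1,\dots,2k$ are singletons, then position $2k+1$ is the only remaining neighbor of position $k+1$ in that set.

The hub $v_3$ is the only marked hub not adjacent to a marked hub. The hub $v_2$ is the only unmarked hub adjacent to two marked hubs. So all hubs are singletons, and all blocks are identified.

In $W_1$, $W_2$ and $W_4$, take $k=1$, $11$ and $3$, respectively. On either side of a boundary between two blocks, the nearest $k$ vertices have $1,\dots,k$ neighbors in the other block. The rest of their block has none. This gives $2k$ consecutive singletons, so these three sets split into singletons. The matching then splits $W_3$.

Hence $|\pi_*|=N$, and Theorem 1 gives $\rho_{Nd}(0)=Nd$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 2 (Relay Schedule).** Let a connected graph have vertex set $V$ and a distinguished vertex $\ell$. There is a finite word $f_1,\dots,f_\tau$ of edges and blanks with the following property. Let $P_t$ be any stochastic matrix whose off-diagonal entries are positive at the two positions of $f_t$ and zero elsewhere, with $P_t=I$ at a blank. Then

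$$y_{t+1}=(P_t\otimes C)y_t+e_\ell\otimes Bu_t$$

can be steered between any two points of $\mathbb R^V\otimes\mathcal K$ in $\tau$ steps.

*Proof.* For a growing connected set $U\ni\ell$, we construct a word $\omega_U$ that uses only edges inside $U$ and whose reachable space from $0$ is $\mathbb R^U\otimes\mathcal K$. For $U=\{\ell\}$, use $d$ blanks.

Let $ab$ be an edge with $a\in U$ and $b\notin U$, and use the word $\omega_U,ab,\omega_U$. After the middle letter, the feature at $b$ can be any element of $\mathcal K$. The second copy of $\omega_U$ multiplies that feature by a power of $C$ and sets the features in $U$ arbitrarily in $\mathcal K$.

This completes the induction. Steering from other starting points follows by linearity, since $\mathbb R^V\otimes\mathcal K$ is invariant. ∎

The next lemma adapts a standard argument from discrete-time accessibility theory (Jakubczyk and Sontag, 1990; Albertini and Sontag, 1993) to a map $F$ that need not be invertible.

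**Lemma 3 (Growth of the Rank).** Let $\pi$ be equitable.

(a) For almost every $x_0\in S_\pi$, each iterate $F^t(x_0)$ takes distinct values on distinct cells, and $DF$ is invertible on $S_\pi$ at each iterate.

(b) Let $X=\{0\}$ or $X=S_\pi$, and put $\bar\rho_T=\max_{x_0\in X}\rho_T(x_0)$. Then $\rho_T(x_0)=\bar\rho_T$ for almost every $x_0\in X$, and $\bar\rho_T\ge\min\{T,\sup_t\bar\rho_t\}$.

*Proof.* (a) Let $x\in S_\pi$ take distinct values on distinct cells. At the state $sx$, the weights between cells and their derivatives decay faster than any power of $s$. So on $S_\pi$ we have $DF(sx)\to I\otimes C$ as $s\to\infty$.

By analyticity, $F|_{S_\pi}$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null, and (a) follows.

(b) The first statement follows from analyticity. For the second, put

$$G_T(x_0,u)=\big(F^T(x_0),\Phi_T(x_0,u)\big),\qquad x_0\in X.$$

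By (a), its maximal rank is $\dim X+\bar\rho_T$. On the slice where the first action is zero, $G_{T+1}(x_0,(0,u))=G_T(F(x_0),u)$. By (a), this restriction also has maximal rank $\dim X+\bar\rho_T$. Hence $\bar\rho_{T+1}\ge\bar\rho_T$.

Suppose equality holds, and choose a point of the slice where the restriction has maximal rank. Near this point, $G_{T+1}$ has constant rank, and the slice maps submersively onto its local image. So $G_{T+1}$ maps an open set $\Omega$ into the image of $G_T$.

Advancing one step, $G_{T+2}$ maps $\Omega\times\{\text{last actions}\}$ into the image of $G_{T+1}$. By Sard's theorem, its rank there cannot exceed the maximal rank of $G_{T+1}$. By analyticity, $\bar\rho_{T+2}=\bar\rho_{T+1}$.

Thus $\bar\rho_T$ starts at $0$ and increases strictly until it becomes constant. ∎
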